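# A ZERO–ONE LAW FOR THE STABILITY OF BACKPROPAGATION UNDER VANISHING SAMPLE NOISE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The backpropagation algorithm with stepsizes $\eta_i$ is studied when the training inputs are read with errors of size at most $\varepsilon_i\to0$. It is shown that the stability of the learned network is decided by the series $\sum\eta_i\varepsilon_i^2$. If the series converges, so does every run that accumulates at a regular zero of the training error. If it diverges, errors in a single sample can make the iterates converge to any global minimizer, or accumulate at any prescribed closed connected set of global minimizers. The latter is proved for sigmoid networks with $K$ linearly independent samples, $h\ge 3K+6$ hidden units and more than $K+h$ inputs. For general smooth models, under a nondegeneracy condition, the same series is the exact threshold for convergence.

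**KEY WORDS.** backpropagation, error-stability, sample noise, manifold of minimizers, controllability.

## 1 Introduction

Our subject is the training problem

$$\min_{x\in\Re^n} f(x):=\sum_{j=1}^K\big(\sigma(N(x,\xi^j))-t^j\big)^2, \tag{1.1}$$

where $\xi^j\in\Re^m$ are the samples, $\sigma(s)=1/(1+e^{-s})$, and

$$N(x,\zeta)=\sum_{l=1}^h v_l\,\sigma(\langle w_l,\zeta\rangle-\theta_l)-\tau,\qquad x=(w,\theta,v,\tau). \tag{1.2}$$

The targets $t^j$ lie in $(0,1)$, for instance $0.1$ and $0.9$ as in [11], so that zero error can be attained. We write $y_j=\sigma^{-1}(t^j)$, and $X_{opt}$ for the set of global minimizers.

Suppose that at iteration $i$ backpropagation uses the stepsize $\eta_i$ and reads the samples with errors of norm at most $\varepsilon_i$. Throughout,

$$\eta_i>0,\quad \eta_i\to0,\quad \sum_i\eta_i=\infty,\qquad \varepsilon_i\ge0,\quad\varepsilon_i\to0. \tag{1.3}$$

Following the noise-free theory of [8, 9], Solodov and Zavriev [14, Section 5] analyzed errors in the samples by treating them as gradient errors. They obtained attraction to an approximately stationary set. Later work made such attraction quantitative [16, 2]. However, when $n>K$ the set $X_{opt}$ contains networks that behave very differently away from the samples. We therefore ask: **how fast must the errors in the samples decay for the learned network itself to be stable, and what can they do if they decay more slowly?**

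We answer this under the assumptions

$$\xi^1,\dots,\xi^K\text{ are linearly independent},\qquad t^1,\dots,t^K\text{ are not all equal}, \tag{1.4}$$

$$h\ge 3K+6,\qquad m\ge K+h+1. \tag{1.5}$$

For almost every starting point from which noise-free training converges to a global minimizer, there are just two cases (Theorem 5.1).

- If $\sum\eta_i\varepsilon_i^2<\infty$, noise that begins late changes the limit arbitrarily little.
- If $\sum\eta_i\varepsilon_i^2=\infty$, noise in one sample, however late it begins, can move the limit to any point of $X_{opt}$. The targets are never altered, and the training error stays as small as we please.

For general smooth models, including deep networks, we show that the same series separates convergence from nonconvergence (Theorem 3.2).

When only a bound $\varepsilon_i$ on the gradient error is known, conditions for convergence to a point, such as those of [15], entail $\sum\eta_i\varepsilon_i<\infty$. Sample noise is thus more benign than a general error of the same size. The drift of noisy gradient methods along a manifold of minimizers has been studied for random noise [1, 7, 12]. We borrow from this literature, which goes back to [5], the idea of following a projection of the iterates onto the manifold. The time scale $1/(\eta\varepsilon^2)$ appears in [12], where independent centered noise produces the gradient flow of one fixed regularizer. Experiments on manipulating training through one sample, or through the order of the samples, are reported in [6, 13].

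Lie brackets were applied to training dynamics in [10, 17]. Those papers consider all the fields $\nabla_xN(\cdot,\zeta)$, with unrestricted data $\zeta$. At the threshold we work with only $m-1$ directions on a manifold of dimension $(m+2)h+1-K$, and these directions couple all the hidden units. Our main technical result (Theorem 4.1) is that they nevertheless generate the whole tangent space.

Section 2 collects the tools from control theory. Section 3 analyzes the algorithm near a manifold of minimizers. Section 4 proves the rank condition for the network (1.2), and Section 5 contains the zero–one law. Section 6 lists what remains open.

As to notation, $\|\cdot\|$ is the Euclidean norm. The constants $C$, and those implied by $O(\cdot)$, may depend on the problem and on a fixed compact set, but not on the iteration.

## 2 The Lie Rank Method

Let $\mathcal F$ be a finite set of analytic vector fields on an analytic manifold. An *$\mathcal F$-field* is a locally defined linear combination of them with analytic coefficients. An *$\mathcal F$-path* is a concatenation of finitely many integral curves of $\mathcal F$-fields. By $\mathrm{Lie}_x\mathcal F$ we denote the span of the values at $x$ of the $\mathcal F$-fields and their iterated brackets.

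**Theorem 2.1** (Nagano; Chow and Rashevskii; see [4, Chapter 2])

*(a) If the flow of an $\mathcal F$-field takes $x$ to $x'$, its differential maps $\mathrm{Lie}_x\mathcal F$ onto $\mathrm{Lie}_{x'}\mathcal F$.*

*(b) If $\mathrm{Lie}_x\mathcal F$ is the whole tangent space at every point of a connected open set $U$, then any two points of $U$ are joined by an $\mathcal F$-path in $U$.*

We call a subset of a manifold ***thin*** if it is covered by countably many submanifolds of codimension at least two. Preimages of thin sets under submersions are thin.

**Theorem 2.2** (see [3, Chapter IV]) *The complement of a closed thin subset of a connected manifold is connected and dense.*

**Lemma 2.1** *Let $B:\Re^d\to\Re^d$ be analytic, with values that span $\Re^d$. Then the set of $(z_1,\dots,z_{d+1})$ for which $B(z_1),\dots,B(z_{d+1})$ do not span $\Re^d$ is thin.*

**Proof.** At such a point choose a maximal independent subfamily, indexed by $S$. At least two indices $l,l'$ lie outside $S$. Let $G(z_S,z)$ be the Gram determinant of this subfamily together with $B(z)$. As a function of $z$ it is analytic and not identically zero, and it vanishes at $z_l$ and $z_{l'}$. Hence there are partial derivatives $G_1,G_2$ of $G$ in $z$, of order zero or more, that vanish at $z_l$ and $z_{l'}$ respectively, with nonzero gradients in $z$. Where these gradients are nonzero, the equations $G_1(z_S,z_l)=G_2(z_S,z_{l'})=0$ define a submanifold of codimension two. There are countably many such submanifolds. ∎

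## 3 Convergence Properties of Backpropagation in the Presence of Sample Noise

In this section $N$ may be any $C^\infty$ function, and (1.4), (1.5) are not needed. Put $F(x,\zeta)=\sigma(N(x,\zeta))$. We study the parallel method of [9, 14] on $\Re^n$. The samples are divided into ordered blocks, one for each processor. One block gives online backpropagation, and $K$ blocks give the batch method.

**Algorithm 3.1 (Backpropagation with sample noise).** *Given $x^i$ and errors $\Delta_i=(\Delta_i^1,\dots,\Delta_i^K)$, let $\zeta^j=\xi^j+\Delta_i^j$.*

*(i) Each processor starts from $z=x^i$ and performs, for each $j$ in its block,*

$$z\leftarrow z-2\eta_i\,(F(z,\zeta^j)-t^j)\,\nabla_xF(z,\zeta^j).$$

*(ii) The displacements $z-x^i$ of all the processors are added to $x^i$ to give $x^{i+1}$.*

A run is ***admissible*** if $\|\Delta_i^j\|\le\varepsilon_i$ for all $i,j$.

Let $R(x)=(F(x,\xi^j)-t^j)_{j=1}^K$ and $r(x)=\|R(x)\|=\sqrt{f(x)}$. Let $\mathcal M$ be the manifold of those zeros of $R$ at which the Jacobian $J$ of $R$ has rank $K$. Its normal space at $x$ is spanned by the vectors $\nabla_xN(x,\xi^j)$. We write $P_x$ for the orthogonal projection onto $T_x\mathcal M$.

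Near a compact subset of $\mathcal M$, the nearest point $\hat x\in\mathcal M$ depends smoothly on $x$, and $r(x)$ is comparable to $\|x-\hat x\|$. At a point $x\in\mathcal M$ the differential of the map $x\mapsto\hat x$ is $P_x$.

**Lemma 3.1** *For each compact $Q\subset\mathcal M$ there are $\delta,\mu,C>0$ with the following property. Let one iteration with stepsize $\eta\le\delta$ and errors $\|\Delta\|\le\delta$ take $x$ to $x^+$, where $\mathrm{dist}(x,Q)\le\delta$. Put $r=r(x)$, $b_j=F(\hat x,\zeta^j)-t^j$ and $\rho=r+\|b\|$. Then*

$$r(x^+)^2\le(1-\mu\eta)r^2+C\eta\|b\|^2, \tag{3.1}$$

$$\hat x^+-\hat x=-2\eta\sum_j b_jP_{\hat x}\nabla_xF(\hat x,\zeta^j)+O\big(\eta\rho^2+\eta(r+\eta\rho)\|\Delta\|\big). \tag{3.2}$$

*Moreover, $b_j$ and $P_{\hat x}\nabla_xF(\hat x,\zeta^j)$ are both $O(\|\Delta\|)$.*

**Proof.** The last assertion holds because both quantities vanish when $\Delta=0$.

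Let $z^j$ be the point at which sample $j$ is processed, and let $\tilde R_j=F(z^j,\zeta^j)-t^j$. Then

$$x^+-x=-2\eta\sum_j\tilde R_j\nabla_xF(z^j,\zeta^j). \tag{3.3}$$

Induction along each block gives $z^j-x=O(\eta\rho)$ and $\tilde R_j=b_j+O(r+\eta\rho)$. Thus $x^+-x=O(\eta\rho)$, and all the points involved lie within $O(\rho)$ of $\hat x$. Consequently

$$\hat x^+-\hat x=-2\eta\sum_j\tilde R_jP_{\hat x}\nabla_xF(\hat x,\zeta^j)+O(\eta\rho^2),$$

and (3.2) follows.

The function $F(\cdot,\zeta^j)-F(\cdot,\xi^j)$ equals $b_j$ at $\hat x$ and has gradient $O(\delta)$. Hence $\tilde R_j=R_j(x)+O(\|b\|+\delta r)$. With $J=J(\hat x)$, (3.3) now gives

$$R(x^+)=(I-2\eta JJ^T)R(x)+O\big(\eta\|b\|+\eta\delta r\big).$$

Choose $\mu$ with $JJ^T\succeq\mu I$ near $Q$. For small $\delta$ we obtain $r(x^+)\le(1-\mu\eta)r+C\eta\|b\|$. Convexity of the square yields (3.1). ∎

Write $r_i=r(x^i)$, and $b^i$ for the vector $b$ at iteration $i$. On any range of iterations that starts at $i_0$ and on which the lemma applies, summation of (3.1) gives

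$$\sup_i r_i^2+\sum_i\eta_ir_i^2\le C\Big(r_{i_0}^2+\sum_i\eta_i\|b^i\|^2\Big). \tag{3.4}$$

**Theorem 3.1** *For each compact $Q\subset\mathcal M$ there are $\delta',C>0$ with the following property. Suppose that $\mathrm{dist}(x^{i_0},Q)\le\delta'$, that $\eta_i,\|\Delta_i\|\le\delta'$ for $i\ge i_0$, and that*

$$\Omega:=f(x^{i_0})+\sum_{i\ge i_0}\eta_i\|\Delta_i\|^2\le\delta'.$$

*Then $\{x^i\}$ converges to a point of $\mathcal M$, and for all $i\ge i_0$*

$$f(x^i)\le C\Omega,\qquad\|\hat x^i-\hat x^{i_0}\|\le C\Omega .$$

*In particular, if $\sum\eta_i\varepsilon_i^2<\infty$, every admissible run with an accumulation point in $\mathcal M$ converges.*

**Proof.** As long as Lemma 3.1 applies, (3.2) gives

$$\|\hat x^{i+1}-\hat x^i\|\le C\eta_i(r_i^2+\|\Delta_i\|^2).$$

By (3.4), both $r_i^2$ and the sum of these increments are at most $C\Omega$. The iterates therefore stay within $O(\sqrt{\delta'})$ of $Q$. By induction, if $\delta'$ is small, the lemma applies for all $i\ge i_0$. Hence $\{\hat x^i\}$ converges. By (3.1), $\{r_i^2\}$ converges as well. Its limit is zero, since $\sum\eta_ir_i^2<\infty$ and $\sum\eta_i=\infty$. ∎

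We turn to the motions that noise in the first sample can produce. The position of this sample in the blocks is immaterial. For a fixed $a\in\Re^m$ define

$$\nu(x)=\nabla_\zeta N(x,\xi^1),\qquad H_a(x)=\nabla_x\langle a,\nu(x)\rangle .$$

On the part of $\mathcal M$ where $\nu\ne0$, a ***steering field*** is a locally defined field

$$Y(x)=P_xH_{a(x)}(x),\qquad a(\cdot)\text{ smooth},\quad\langle a(x),\nu(x)\rangle=0. \tag{3.5}$$

A ***steering path*** is a concatenation of finitely many integral curves of steering fields. We call an admissible run ***settled*** if its noise affects only the first sample, vanishes eventually, and the run converges to a point of $\mathcal M$.

**Lemma 3.2** *Let $\sum\eta_i\varepsilon_i^2=\infty$, let $c:[0,T]\to\mathcal M$ be a steering path, and let $\omega>0$. Every settled run whose limit is close enough to $c(0)$ can be changed, from an arbitrarily late index on, into another settled run with the following properties. From that index on it stays within $\omega$ of the path, it passes within $\omega$ of each point of the path, and its limit is within $\omega$ of $c(T)$.*

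**Proof.** By induction on the number of pieces, we may assume that $c$ is an integral curve of one field (3.5). Let $Q$ be a compact neighborhood of the curve in the domain of $Y$. After rescaling $a$ and $T$, we have $\|a\|\le1/2$ on $Q$.

Let $\lambda>0$ be small. The constants below do not depend on it. Suppose that the limit of the given run is within $\lambda/2$ of $c(0)$. Take $i_0$ so large that $\|\hat x^{i_0}-c(0)\|\le\lambda$, $r_{i_0}\le\lambda^2$, and $\eta_i,\varepsilon_i\le\lambda^2$ for $i\ge i_0$.

Call an iteration $i\ge i_0$ *active* if $r_i\le\lambda^2\varepsilon_i$. At an active iteration put

$$\Delta_i^1=\varepsilon_i\Big(a(\hat x^i)-\lambda\frac{\nu(\hat x^i)}{\|\nu(\hat x^i)\|^2}\Big),\qquad s_i=2\sigma'(y_1)^2\lambda\,\eta_i\varepsilon_i^2 .$$

At any other iteration put $\Delta_i^1=0$ and $s_i=0$. This noise is admissible for small $\lambda$. Apply the rule as long as $\hat x^i\in Q$ and $T_i:=s_{i_0}+\dots+s_{i-1}<T$.

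At an active iteration, Taylor's formula gives

$$b^i_1=-\sigma'(y_1)\lambda\varepsilon_i\,(1+O(\lambda)),\qquad P_{\hat x^i}\nabla_xF(\hat x^i,\zeta^1)=\sigma'(y_1)\varepsilon_i\,(Y(\hat x^i)+O(\lambda)).$$

By (3.1), $r_i=O(\lambda^2)$ throughout, so Lemma 3.1 remains applicable. At an active iteration the remainder in (3.2) is $O(\eta_i\lambda^2\varepsilon_i^2)$. For both kinds of iteration we obtain

$$\hat x^{i+1}=\hat x^i+s_iY(\hat x^i)+O(\lambda s_i+\eta_ir_i^2). \tag{3.6}$$

Since $\eta_i\|b^i\|^2=O(\lambda s_i)$, (3.4) gives $\sum\eta_ir_i^2=O(\lambda)$. Thus (3.6) is Euler's method for $Y$, with steps at most $\lambda$ and total perturbation $O(\lambda)$. The discrete Gronwall inequality yields

$$\|\hat x^i-c(\min\{T_i,T\})\|=O(\lambda).$$

For small $\lambda$, therefore, $\hat x^i$ does not leave $Q$.

Suppose that $T_i$ never reaches $T$. Then the sum of $\eta_i\varepsilon_i^2$ over the active iterations is finite. Over the other iterations it is at most $\lambda^{-4}\sum\eta_ir_i^2<\infty$. This contradicts the hypothesis.

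Once $T_i\ge T$, switch off the noise. By Theorem 3.1 the run converges to a point of $\mathcal M$, and moves only $O(\lambda)$ further. It remains to take $\lambda$ small compared with $\omega$. ∎

The lemma already shows that the condition in Theorem 3.1 is exact.

**Theorem 3.2** *Let the noise-free run from $x^0$ converge to $x^*\in\mathcal M$. Suppose that $\nu(x^*)\ne0$, and that the restriction of $\nu/\|\nu\|$ to $\mathcal M$ has nonzero differential at $x^*$. Then the following are equivalent:*

1. *$\sum\eta_i\varepsilon_i^2<\infty$;*
2. *every admissible run from $x^0$ with an accumulation point in $\mathcal M$ converges.*

**Proof.** Theorem 3.1 shows that 1 implies 2. Suppose that the series diverges. By hypothesis there is $a\perp\nu(x^*)$ with $P_{x^*}H_a(x^*)\ne0$. Hence some steering field $Y$ does not vanish at $x^*$.

Choose $T,d>0$ and a compact neighborhood $Q$ of $x^*$ in $\mathcal M$ such that the time-$T$ flow of $Y$ is defined on $Q$ and moves each of its points by at least $d$. Apply Lemma 3.2 repeatedly, each time following $Y$ from the current limit for time $T$ and returning along $-Y$. Use tolerances whose sum is less than $d/4$, and so small that all the successive limits lie in $Q$. Start each round trip sufficiently late. The resulting run accumulates in $Q$ and is not a Cauchy sequence. ∎

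## 4 Steering Fields of a Sigmoid Network

From now on $N$ is given by (1.2), and (1.4), (1.5) hold. Let $E$ be the span of the samples, and split vectors of $\Re^m$ as $w=w^\parallel+w^\perp$ along $E$ and $E^\perp$. Let $W$ be the $h\times(m-K)$ matrix with rows $w_l^\perp$. Put

$$p_{lj}=\langle w_l,\xi^j\rangle-\theta_l,\quad p_l=p_{l1},\quad u_l=v_l\sigma'(p_l),\quad z_l=(v_l,p_{l1},\dots,p_{lK}).$$

Then $\nu=\sum_lu_lw_l$. By (1.4), $(z,\theta,\tau,W)$ are linear coordinates on $\Re^n$. The error is zero exactly when

$$\sum_lv_l\sigma(p_{lj})-\tau=y_j,\qquad j=1,\dots,K. \tag{4.1}$$

**Lemma 4.1** *The set $X_{opt}$ equals $\mathcal M$, and is nonempty and connected. On $\mathcal M$, the maps $(v,\tau)$, $(v,p_1,\dots,p_h)$ and $u=(u_1,\dots,u_h)$ are submersions. So is $(z_l)_{l\in S}$, at every point where $v_l\ne0$ for some $l\notin S$.*

**Proof.** The $y_j$ are not all equal, so each solution of (4.1) has some $v_l\neq0$. Equation $j$ can then be solved locally for $p_{lj}$. This shows that $J$ has rank $K$, and proves the claims about $(v,\tau)$ and $(z_l)_{l\in S}$. Solving the first equation for $\tau$ instead proves the claim about $(v,p_1,\dots,p_h)$, and hence about $u$.

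For fixed $(v,\tau)$ the solutions form a convex set in the variables $\sigma(p_{lj}),\theta,W$. This set is nonempty exactly when

$$\sum_l\min\{v_l,0\}<\tau+y_j<\sum_l\max\{v_l,0\}\quad\text{for all }j.$$

These inequalities define an interval of $\tau$, which is nonempty exactly when $\sum|v_l|>\max y_j-\min y_j$. The set of such $v$ is connected. Finally, an open continuous map with connected fibers and connected image has a connected domain. ∎

We next introduce coordinates in which $H_a$ is simple. Let $\gamma_j=\langle\xi^1,\xi^j\rangle+1$ and $\gamma=\gamma_1$. Define

$$\Gamma_{ll'}=\langle w_l,w_{l'}\rangle+\theta_l\theta_{l'}-p_lp_{l'}/\gamma,$$

$$d_l=e^{\gamma v_l^2/4}\sinh(p_l/2),\qquad q_l=w_l^\parallel-p_l\xi^1/\gamma,\qquad I_l=(d_l,\;q_l,\;\Gamma_{ll}-v_l^2).$$

The triple $(v_l,d_l,q_l)$ is an analytic change of the coordinates $(v_l,w_l^\parallel,\theta_l)$, and

$$p_{lj}=\langle q_l,\xi^j-\xi^1\rangle+\gamma_jp_l/\gamma. \tag{4.2}$$

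The symbol $\partial_v$ will mean differentiation in $v_l$ with $I_l$ fixed. Omitting the index $l$, let

$$B(z)=\partial_v\big(v^2/2,\;v\sigma(p_{\cdot1}),\dots,v\sigma(p_{\cdot K})\big).$$

Since $\partial_vp_{\cdot j}=-\gamma_jv\tanh(p/2)$, this is an analytic function of $z$ alone. Its first entry is $v$, and

$$B(z)=(0,\sigma(p_{\cdot1}),\dots,\sigma(p_{\cdot K}))\quad\text{when }v=0. \tag{4.3}$$

Hence its values span $\Re^{K+1}$.

Fix three disjoint sets $S_1,S_2,S_3$ of $K+2$ hidden units. Let $\mathcal G$ be the open subset of $\mathcal M$ on which

- **(G1)** for each $k=1,2,3$, the vectors $B(z_l)$, $l\in S_k$, span $\Re^{K+1}$;
- **(G2)** no unit has $v_l=p_l=0$;
- **(G3)** $W$ has rank $h$.

Since $u\ne0$, (G3) implies that $\nu\ne0$ on $\mathcal G$.

**Lemma 4.2** *The set $\mathcal M\setminus\mathcal G$ is thin.*

**Proof.** By Lemma 4.1, the set where all $v_l$ with $l\notin S_k$ vanish is thin. Outside it, the failure of (G1) for $S_k$ is thin by Lemmas 2.1 and 4.1. The failure of (G2) is thin by Lemma 4.1. The matrix $W$ does not occur in (4.1), and the matrices of rank less than $h$ have codimension $m-K-h+1\ge2$. ∎

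Let $\mathcal Y$ consist of the $m$ analytic steering fields on $\mathcal G$ for which $a$ is the projection of a coordinate vector onto $\nu^\perp$.

**Theorem 4.1** *For every $x\in\mathcal G$ we have $\mathrm{Lie}_x\mathcal Y=T_x\mathcal M$.*

**Proof.** Put $\beta_l=\langle w_l,a\rangle$ and $\alpha=\langle a,\xi^1\rangle$. The components of $H_a$ are

$$\dot w_l=u_la+\beta_lv_l\sigma''(p_l)\xi^1,\quad\dot\theta_l=-\beta_lv_l\sigma''(p_l),\quad\dot v_l=\beta_l\sigma'(p_l),\quad\dot\tau=0 .$$

Using $\sigma''(p)=-\sigma'(p)\tanh(p/2)$, we find

$$\dot I_l=u_l\Big(\frac\alpha2e^{\gamma v_l^2/4}\cosh\frac{p_l}2,\;\;a^\parallel-\frac\alpha\gamma\xi^1,\;\;-\frac{2\alpha p_l}\gamma\Big), \tag{4.4}$$

$$\dot\Gamma_{ll'}=u_l(\beta_{l'}-\alpha p_{l'}/\gamma)+u_{l'}(\beta_l-\alpha p_l/\gamma). \tag{4.5}$$

The point of the coordinates is that $\beta$ does not occur in (4.4). By (G3), $a^\parallel\in E$ and $\beta\in\Re^h$ can be prescribed independently. The condition $a\perp\nu$ reads $\sum u_l\beta_l=0$, and says that $H_a$ preserves $\|v\|^2$. The steering vector is

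$$H_a+\sum_jc_j\nabla_xN(x,\xi^j), \tag{4.6}$$

with the unique $c\in\Re^K$ that makes it tangent to $\mathcal M$.

Let $\mathcal M_1$ be the manifold of all $(v,I,\tau)$ satisfying (4.1), and let $\mathcal G_1$ be its subset defined by (G1) and (G2). The proofs of Lemmas 4.1 and 4.2, together with Theorem 2.2, show that $\mathcal G_1$ is connected. Let $\mathcal G_2=\mathcal G_1\times\Re^{h(h-1)/2}$, where the new coordinates are the $\Gamma_{ll'}$, $l<l'$. Up to a change of coordinates, the natural map $\chi:\mathcal G\to\mathcal G_2$ replaces $W$ by $WW^T$. It is therefore a submersion.

The derivatives of $v,I,\tau,\Gamma$ along (4.6) depend only on $(a^\parallel,\beta)$ and on the point of $\mathcal G_1$. Let $(a^\parallel,\beta)$ be analytic functions on $\mathcal G_1$ with $\beta\perp u$. We obtain families $\mathcal Y_1$ on $\mathcal G_1$ and $\mathcal Y_2$ on $\mathcal G_2$, each generated by finitely many fields. We establish the rank condition for $\mathcal Y_1$, $\mathcal Y_2$ and $\mathcal Y$ in turn.

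*Step 1: the family $\mathcal Y_1$.* First take a point of $\mathcal G_1$ at which every $p_l\ne0$.

The fields with $a^\parallel=0$ and $c=0$ keep $I$ and $\tau$ fixed. Their velocity $\dot v$ is restricted only by $\sum\dot v_lB(z_l)=0$. Hence they span the tangent spaces to the fibers of the map $(I,\tau,\|v\|^2/2)$, which is a submersion by (G1). Let $\Lambda$ be a small piece of the fiber through our point.

A covector that annihilates $\mathrm{Lie}\,\mathcal Y_1$ at this point is consequently the differential of a function

$$\Phi=\sum_l\langle\lambda_l,I_l\rangle+\lambda_\tau\tau+\lambda_0\|v\|^2/2$$

with constant coefficients. If the analytic fields $Y_1,\dots,Y_s$ are tangent to the fibers, then $Y_k\Phi\equiv0$ for each $k$. So for any $\mathcal Y_1$-field $Y$,

$$Y_1\cdots Y_sY\Phi=[Y_1,[\dots,[Y_s,Y]]]\Phi,$$

which vanishes at our point. By analyticity,

$$Y\Phi=0\quad\text{on }\Lambda. \tag{4.7}$$

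Fix $a^\parallel\in E$. By (G1) we can choose $\beta$ analytically so that $\beta\perp u$ and $c=0$. On $\Lambda$ the $I_l$ are constant, so (4.7) becomes $\sum_l\varphi_l(v_l)=0$. Here $\varphi_l=\langle\lambda_l,\dot I_l\rangle$, with $\dot I_l$ given by (4.4). By the Lagrange multiplier rule, at each point of $\Lambda$ there is $\kappa=(\kappa_0,\dots,\kappa_K)$ such that

$$\varphi_l'(v_l)=\langle\kappa,B(z_l)\rangle\quad\text{for all }l.$$

By (G1), $\kappa$ is a function of $(v_l)_{l\in S_1}$ alone, and also of $(v_l)_{l\in S_2}$ alone. The $v_l$ with $l\notin S_3$ are part of a coordinate system on $\Lambda$. Therefore $\kappa$ is constant.

Each $v_l$ ranges over an interval on $\Lambda$, since $l$ lies outside one of the sets $S_k$. Integration and analytic continuation give, for all real $v_l$ with $I_l$ fixed,

$$\varphi_l(v_l)=\text{const}+\kappa_0v_l^2/2+v_l\sum_j\kappa_j\sigma(p_{lj}).$$

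Along this line $p_l$ is an even function of $v_l$, and it is not constant because $d_l\ne0$. Take odd parts and divide by $v_l$. Write $\lambda_l=(\lambda',\lambda'',\lambda''')$ and use (4.2). For $p$ in an interval we get

$$\sigma'(p)\Big[\frac{\alpha\lambda'd_l}2\coth\frac p2+\Big\langle\lambda'',a^\parallel-\frac\alpha\gamma\xi^1\Big\rangle-\frac{2\alpha\lambda'''}\gamma p\Big]=\sum_j\kappa_j\,\sigma\Big(\langle q_l,\xi^j-\xi^1\rangle+\frac{\gamma_j}\gamma p\Big).$$

Both sides are meromorphic, so the identity holds in the complex plane. The right side has only simple poles, none of them real. Looking at $p=0$ gives $\alpha\lambda'=0$. The expression in square brackets is then affine. It must vanish at the double poles $\pm\pi\sqrt{-1}$ of $\sigma'$, so it is zero.

Taking $a^\parallel=\xi^1$ gives $\lambda'=\lambda'''=0$. The map $a^\parallel\mapsto a^\parallel-\alpha\xi^1/\gamma$ is invertible on $E$, because $\|\xi^1\|^2<\gamma$. Hence $\lambda''=0$ too, and all the $\lambda_l$ vanish.

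Now take $a^\parallel=0$. By (G1) we can choose $\beta\perp u$ so that $c$ is the $j$-th coordinate vector. Then (4.7) and (4.1) give

$$\lambda_0(y_j+\tau)-\lambda_\tau=0 .$$

Two of the $y_j$ differ, so $\lambda_0=\lambda_\tau=0$. The rank is therefore full at our point.

If some $p_l$ vanish, take a field with $a^\parallel=\xi^1$. By (G2) and (4.4), $\dot d_l\ne0$ for those $l$. Its integral curve thus enters the set where every $p_l\ne0$, and Theorem 2.1(a) shows that the rank is full on all of $\mathcal G_1$.

*Step 2: the family $\mathcal Y_2$.* Let $\mathcal V$ be the intersection of $\mathrm{Lie}\,\mathcal Y_2$ with the factor $\Re^{h(h-1)/2}$. The fields do not depend on the coordinates of this factor, so their flows act on it by translations. By Step 1 and Theorem 2.1, $\mathcal V$ is the same subspace at every point of $\mathcal G_2$. It suffices to show that a covector $(M_{ll'})$ annihilating $\mathcal V$ is zero. We index $M$ by unordered pairs.

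Fix $l\neq l'$, and choose disjoint sets $S\ni l$ and $S'\ni l'$ of $K+2$ units. Let $D_k$, $k\in S$, be the signed maximal minors of the matrix with columns $B(z_k)$, so that $\sum_{k\in S}D_kB(z_k)=0$. The minor $D_k$ is not identically zero and does not involve $z_k$. It is linear in each of the other columns.

Let $Y_S$ be the field with $a^\parallel=0$, with $\beta_k=D_k/\sigma'(p_k)$ on $S$, and with $\beta_k=0$ elsewhere. For this field $\beta\perp u$ and $c=0$. Define $Y_{S'}$ in the same way.

The projections of these two fields to $\mathcal G_1$ commute, since they involve disjoint sets of units. So $[Y_S,Y_{S'}]\in\mathcal V$. Put $g_k=\sigma'(p_k)\partial_vu_k$. Computing the bracket from (4.5), we obtain

$$\sum_{k\in S,\;k'\in S'}M_{kk'}\,\beta_k\beta_{k'}\,(g_k-g_{k'})=0. \tag{4.8}$$

By Lemma 4.1 this holds on an open set of $(z_k)_{k\in S\cup S'}$, and hence identically.

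Put $v_l=0$, so that $g_l=\sigma'(p_l)^2$. By (4.3), equation (4.8) takes the form

$$D_lA\,\sigma'(p_l)+\frac{A_0}{\sigma'(p_l)}+\sum_{j=1}^KA_j\,\sigma(p_{lj})=0,\qquad A=\sum_{k'\in S'}M_{lk'}\beta_{k'},$$

where no coefficient depends on $z_l$. The functions $\sigma'(p_l)$, $1/\sigma'(p_l)$, $\sigma(p_{l1}),\dots,\sigma(p_{lK})$ are linearly independent. Hence $A\equiv0$.

Now put $v_{l'}=0$ in $A$. The result is $M_{ll'}D_{l'}/\sigma'(p_{l'})$ plus a combination of the $\sigma(p_{l'j})$. The same independence gives $M_{ll'}=0$.

*Step 3: the family $\mathcal Y$.* Lift each $\mathcal Y_2$-field to a steering field $Y$ by choosing $a^\perp$ in the row space of $W$. The lift has $\dot W=u\psi^TW$, where $\psi\in\Re^h$ is a function of $\chi$. In particular it preserves the row space of $W$. By Step 2, $d\chi$ maps the span of the lifts and their brackets onto the tangent space of $\mathcal G_2$. It remains to produce $\ker d\chi$, which consists of the variations of $W$ alone for which $\dot WW^T$ is antisymmetric.

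Let $e\in E^\perp$ be a unit vector orthogonal to the rows of $W$, chosen locally as an analytic function of the row space. For a function $\phi$ of $\chi$ with values in $\Re^h$, let $V_\phi$ be the field $\dot W=\phi e^T$. It annihilates all functions of $\chi$. Moreover, $V_u=H_e$ is a steering field. For a lift $Y$ we have

$$[Y,V_\phi]=V_{Y\phi}-\langle\psi,\phi\rangle V_u .$$

By induction, each $V_{Y_1\cdots Y_su}$ is a combination of $\mathcal Y$-fields and their brackets, with analytic coefficients.

The vectors $Y_1\cdots Y_su$ span $\Re^h$, by Step 2 and because $u$ is a submersion. Hence, locally, $V_\phi$ is such a combination for every constant $\phi$. As $\phi$ and $e$ vary, these vectors span $\{\dot W:\dot WW^T=0\}$.

Finally, differentiation of $We=0$ gives $W(V_\phi e)=-\phi$. For constant $\phi,\phi'$, the bracket $[V_\phi,V_{\phi'}]$ therefore satisfies

$$\dot WW^T=\phi\phi'^T-\phi'\phi^T.$$

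These matrices span the antisymmetric matrices, which completes the proof. ∎

## 5 The Zero–One Law

We first show that noise-free training almost never ends outside $\mathcal G$.

**Lemma 5.1** *The set of $x^0$ from which the noise-free run converges to a point of $\mathcal M\setminus\mathcal G$ has Lebesgue measure zero.*

**Proof.** Let $\Psi_i$ be the analytic map $x^i\mapsto x^{i+1}$. Let $\tau\to\infty$ with the other weights fixed. The first and second derivatives of each term of (1.1) tend to zero, uniformly on the unit ball about $x$. Hence $D\Psi_i(x)$ tends to the identity, and $\det D\Psi_i$ is not identically zero. So preimages of null sets under $\Psi_i$ are null.

Fix $\bar x\in\mathcal M$, and extend $R$ holomorphically near $\bar x$. On a complex ball of small radius $\delta$ about $\bar x$, and for $\eta_i\le\delta$, formula (3.3) gives

$$\Psi_i(x)-x=-2\eta_iJ(\bar x)^TR(x)+O(\delta\eta_i\|R(x)\|).$$

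It follows that, for some $\mu>0$,

$$\|\Psi_i(x)-x\|\le C\eta_i\|R(x)\|,\qquad\|R(\Psi_i(x))\|\le(1-\mu\eta_i)\|R(x)\|.$$

Hence, on a smaller ball and for every large $i_0$, the compositions $\Psi_i\circ\dots\circ\Psi_{i_0}$ converge uniformly to a holomorphic map $\Pi$.

The map $\Pi$ takes the real ball into $\mathcal M$ and fixes the points of $\mathcal M$. Being analytic, it is a submersion outside a null set. Thus the preimage of the thin set $\mathcal M\setminus\mathcal G$ is null. Countably many balls and indices $i_0$ account for all the runs in question. ∎

We can now prove the main result.

**Theorem 5.1** *Assume (1.3)–(1.5). Let the noise-free run from $x^0$ converge to a point $x^*\in X_{opt}$, and let $x^0$ lie outside the null set of Lemma 5.1. Fix $\omega>0$.*

1. *Suppose that $\sum\eta_i\varepsilon_i^2<\infty$. Then there is $i_0$ such that every admissible run from $x^0$ with no noise before $i_0$ converges to a point of $X_{opt}$ within $\omega$ of $x^*$.*

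2. *Suppose that $\sum\eta_i\varepsilon_i^2=\infty$. Then for every $i_0$ and every nonempty closed connected set $Z\subset X_{opt}$, there is an admissible run from $x^0$ whose set of accumulation points is exactly $Z$. Its noise affects only the first sample and vanishes before $i_0$. Moreover, $\mathrm{dist}(x^i,Z)\to0$, $f(x^i)\to0$, and $f(x^i)<\omega$ from the first noisy iteration on.*

*In particular, in the second case the run can be made to converge to any prescribed global minimizer.*

**Proof.** The first assertion follows from Theorem 3.1 with $Q=\{x^*\}$, because $\Omega\to0$ uniformly over these runs as $i_0\to\infty$.

For the second, put $U_0=\{x\mid f(x)<\omega\}$. For $k\ge1$, choose around each point of $Z$ an open subset of $U_0\cap\{f<1/k\}$ that has diameter less than $1/k$ and meets $\mathcal M$ in a connected set. Let $U_k$ be the union of these sets.

Each $U_k\cap\mathcal M$ is connected: for $k\geq 1$ because $Z$ is connected, and for $k=0$ by Lemma 4.1. By Lemma 4.2 and Theorem 2.2, $U_k\cap\mathcal G$ is connected and dense in $U_k\cap\mathcal M$. By Theorems 4.1 and 2.1(b), any two points of $U_k\cap\mathcal G$ are joined by a steering path in $U_k\cap\mathcal G$.

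Let $\{\bar x_k\}\subset Z$ be a sequence every tail of which is dense in $Z$. We construct settled runs, numbered $k=0,1,\dots$, such that the limit of run $k$ lies in $U_k\cap\mathcal G$. Run $0$ is the noise-free run.

Given run $k-1$, join its limit by a steering path in $U_{k-1}\cap\mathcal G$ to a point of $U_{k-1}\cap U_k\cap\mathcal G$ at distance less than $1/k$ from $\bar x_k$. Lemma 3.2 gives an index $i_k>i_{k-1}$ and a settled run $k$ such that

- it agrees with run $k-1$ up to $i_k$, and stays in $U_{k-1}$ from $i_k$ on;
- its limit lies in $U_k\cap\mathcal G$, within $1/k$ of $\bar x_k$.

We take $i_k$ so large that $x^{i_k}$ is within $1/k$ of the limit of run $k-1$.

These runs determine one admissible run, which lies in $U_{k-1}$ for $i_k\le i\le i_{k+1}$. This gives the assertions about $\mathrm{dist}(x^i,Z)$ and $f(x^i)$. Also $\|x^{i_{k+1}}-\bar x_k\|<2/k$, so every point of $Z$ is an accumulation point. ∎

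By Theorem 3.1, if the stepsizes are small enough, the noise-free run converges to a global minimizer for all $x^0$ in a nonempty open set. So the theorem is not vacuous. For $\eta_i=i^{-s}$ and $\varepsilon_i=i^{-s'}$, with $0<s\le1$ and $s'>0$, the second case occurs exactly when $s+2s'\le1$.

**Corollary 5.1** *In the second case of Theorem 5.1, complete the samples to a basis $\xi^1,\dots,\xi^m$ of $\Re^m$, and choose any $t^{K+1},\dots,t^m\in(0,1)$. Then admissible noise in $\xi^1$ can make the iterates converge to a network with output $t^j$ at $\xi^j$ for every $j\le m$.*

**Proof.** Choose $\tau$ and $v_1$ with $0<\tau+y_j<v_1$ for all $j\le m$, and let the other $v_l$ be zero. Solve the linear equations $\langle w_1,\xi^j\rangle-\theta_1=\sigma^{-1}((\tau+y_j)/v_1)$. The resulting network lies in $X_{opt}$, and Theorem 5.1 applies. ∎

**Remark 5.1.** If $Z$ is compact, the run in Theorem 5.1 is bounded, and projection onto a large box does not change it. It is then a run of [14, Algorithm 3.1] whose asymptotic level of perturbations is identically zero.

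**Remark 5.2.** The assumption of unequal targets cannot be dropped. Suppose that all $y_j=y$, and put $\bar v=(v,\tau+y)$. Whatever the input, a step of online backpropagation replaces $\bar v$ by $\bar v-\eta c\langle\bar v,s\rangle s$. Here $s$ consists of the hidden outputs and $-1$, and $0<c\le1/8$. Once $\eta\le16/(h+1)$, no sample noise can increase $\|\bar v\|$.

## 6 Concluding Remarks

Near a regular zero of the training error, an error of size $\varepsilon$ in the samples moves the network along the solution set at a speed of order at most $\varepsilon^2$. For the networks of Section 4, the motions of this order already connect all the global minimizers, and one noisy sample is enough to produce them. Accordingly there is no intermediate regime between stability and complete loss of control over the limit.

The noise we construct is adversarial and depends on the iterates; no such claim is made for random noise. Condition (1.5) enters only through Section 4. The convergence threshold of Theorem 3.2 does not need it, but we do not know whether the full zero–one law holds when $m\le K+h$, for narrower networks, or for deeper ones.

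## References

[1] G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. In *Conference on Learning Theory*, 2020.

[2] J. Bolte, T. Le, É. Moulines and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

[3] W. Hurewicz and H. Wallman. *Dimension Theory.* Princeton University Press, 1941.

[4] V. Jurdjevic. *Geometric Control Theory.* Cambridge University Press, 1997.

[5] G.S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 19:1587–1628, 1991.

[6] P.W. Koh and P. Liang. Understanding black-box predictions via influence functions. In *International Conference on Machine Learning*, 2017.

[7] Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. In *International Conference on Learning Representations*, 2022.

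[8] Z.-Q. Luo and P. Tseng. Analysis of an approximate gradient projection method with applications to the backpropagation algorithm. *Optimization Methods and Software*, 4:85–101, 1994.

[9] O.L. Mangasarian and M.V. Solodov. Serial and parallel backpropagation convergence via nonmonotone perturbed minimization. *Optimization Methods and Software*, 4:103–116, 1994.

[10] S. Marcotte, R. Gribonval and G. Peyré. Abide by the law and follow the flow: conservation laws for gradient flows. In *Advances in Neural Information Processing Systems 36*, 2023.

[11] D.E. Rumelhart, G.E. Hinton and R.J. Williams. Learning internal representations by error propagation. In *Parallel Distributed Processing*, pages 318–362. MIT Press, 1986.

[12] A. Shalova, A. Schlichting and M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.

[13] I. Shumailov et al. Manipulating SGD with data ordering attacks. arXiv:2104.09667, 2021.

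[14] M.V. Solodov and S.K. Zavriev. Stability properties of the gradient projection method with applications to the backpropagation algorithm. University of Wisconsin, Madison, June 1994.

[15] V.B. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications*, 125:1715–1755, 2015.

[16] V.B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. *Annals of Applied Probability*, 27:3255–3304, 2017.

[17] J. Zhao, T. Luo and Y. Zhang. Architecture induces structural invariant manifolds of neural network training dynamics. arXiv:2510.09564, 2025.
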